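# How Separable Can a Factor of a Dynamic System Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate separability is a form of weak interaction that lets the factors of a dynamic Bayesian network influence one another strongly. This paper asks how much of that freedom survives when the factors are disjoint and contain several variables each.

Suppose there are no edges within a time slice. A factor that is $\delta_1$ away from reading a single factor, and $\delta_2$ away from having only two responsive variables, has degree of separability at most $1-c\,\delta_1\delta_2^2$ for an absolute constant $c>0$. This bound is tight up to the constant. It leads to a classification of the separable factors of such networks, and to a polynomial-time algorithm for their finest self-sufficient factorization.

Suppose also that the variables are binary, have bounded degree, and persist with probability at least a fixed $\kappa>1/2$. Then every factor with two or more variables has degree of separability $e^{-\Theta(w)}$, where $w$ is the total influence on the edges entering it. The same law holds with intra-slice edges inside the factor, provided the factor exceeds a constant size and its table entries and self-influences are bounded away from zero.

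## 1 Introduction

The method of Boyen and Koller (BK) [1998; 1999] monitors a dynamic Bayesian network (DBN) by dividing its variables into factors and keeping one marginal for each. The usual advice is to choose factors that have little influence on one another. Pfeffer [2001] found a different criterion. Marginals propagate exactly when the conditional probability distribution (CPD) of each factor is *separable*, meaning that it is a mixture of CPDs that each read one factor. No influence needs to be small.

Pfeffer [2006] relaxed this criterion to a *degree of separability*. He showed that persistent variables have a high degree, and argued by example that separability can reveal factorizations that influence alone would miss. He left open how to find such factorizations automatically.

The tables examined in that paper belong to single variables, but the criterion concerns the joint CPD of a factor. The two can differ. Pfeffer [2001] noted that copies of two different parents are each separable while the pair is not. How general is this obstruction? Can well-chosen tables make a large factor nearly separable while other factors influence it strongly?

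We prove lower bounds on non-separability that answer these questions for disjoint factors.

* **Rigidity (Theorem 3.1).** Without intra-slice edges, a $(1-\eta)$-separable factor is within $O(\eta^{1/3})$ of reading only one factor, or of having only two variables that respond to the past. The constant does not depend on the number of variables, parents or states. The exponent is optimal.
* **Exact structure (Theorems 5.1 and 5.2).** In the same setting, there are exactly three kinds of separable factor. The finest self-sufficient factorization can be computed from the tables in polynomial time.
* **A cut law (Theorems 6.3 and 6.4).** For binary, bounded-degree networks with persistence $\kappa>1/2$ and no intra-slice edges, the degree of separability of a non-singleton factor decays exponentially in its weighted cut. Separability and influence therefore give the same objective for choosing such factors, up to constants. With intra-slice edges inside the factor, the law holds for factors above a constant size whose table entries and self-influences are bounded away from zero.

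Apart from the two-copy example, we know of no earlier bound on the separability of a multi-variable factor. Frogner and Pfeffer [2007] compared scores for automatic factorization experimentally.

The closest mathematics concerns mixtures. With two binary parents, separability says that two mixtures of two product distributions coincide. The special role of three variables is then familiar from Kruskal's uniqueness theorem [Kruskal, 1977; Allman *et al.*, 2009]. Its robust versions [Bhaskara *et al.*, 2014; Gordon *et al.*, 2023] assume well-conditioned or well-separated coordinates and do not determine sharp exponents. Theorem 3.1 makes no such assumption and allows any number of parents. It is similar in spirit to the theorem of Friedgut *et al.* [2002] on nearly linear Boolean functions. Our proofs do not rely on these results.

## 2 Preliminaries

All variables are finite. We write $\|\mu\|=\frac12\sum_z|\mu(z)|$ and $\mu(f)=\sum_z\mu(z)f(z)$. A *test* is a function with values in $[0,1]$. If $\mu$ has total mass zero, then $\|\mu\|$ is the maximum of $\mu(f)$ over tests.

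Consider a CPD $P(Z_1,\dots,Z_k\mid X_1,\dots,X_m)$. In a DBN, the *children* $Z_i$ are the variables of one factor, and the *parents* $X_j$ are the factors at the previous time. Let $P_x$ be the distribution of the children given the parent assignment $x$, and let $P^S_x$ be its marginal on a set $S$ of children. We call $P$ a *product CPD* if the children are independent under every $P_x$. Every factor of a DBN without intra-slice edges has a product CPD.

**Definition 2.1** [Pfeffer, 2006]**:** For $0\le\alpha\le1$, $P$ is *$\alpha$-separable* if
$$P_x=\alpha\sum_j\gamma_jQ_j(\cdot\mid x_j)+(1-\alpha)R_x$$
for some CPDs $Q_j,R$ and real weights $\gamma_j$ summing to 1. The *degree of separability* $\alpha(P)$ is the supremum of such $\alpha$. A 1-separable CPD is *separable*. A factorization is *self-sufficient* if every factor has a separable CPD. ∎

A CPD is separable exactly when it is *additive*, that is, when $P_x(z)=\sum_jh_j(z,x_j)$ [Pfeffer, 2001; Asavathiratham, 2006]. The weights can then be taken nonnegative. To see this, subtract from each $h_j$ its minimum over $x_j$, and add the sum of these minima, which is $\min_xP_x(z)\ge0$, to $h_1$. Each $\sum_zh_j(z,x_j)$ is constant in $x_j$ and serves as $\gamma_j$.

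Our upper bounds on $\alpha$ allow negative weights, and our decompositions do not need them. The results therefore hold under either convention.

**Definition 2.2:** The *influence* $I(A\to S)$ of a set $A$ of parents on a set $S$ of children is the maximum of $\|P^S_x-P^S_{x'}\|$ over $x,x'$ that agree outside $A$. ∎

This is a version of the coefficient of Dobrushin [1968]. It is monotone in both arguments and subadditive in $A$. For a product CPD it is also subadditive in $S$.

**Definition 2.3:** Split the parents into sets $A$ and $B$, and write an assignment as $xy$. The *defect* of $S$ for this split is
$$\varepsilon_A(S)=\max_{x,x',y,y'}\tfrac12\left\|P^S_{xy}+P^S_{x'y'}-P^S_{xy'}-P^S_{x'y}\right\|.$$
We write $\varepsilon(P)$ for the largest defect of the set of all children, over all splits. ∎

The expression inside the norm is an *alternating sum*. Alternating sums all vanish exactly when $P$ is additive. In particular they cancel the separable part of Definition 2.1, so
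$$\varepsilon(P)\le1-\alpha(P).\tag{1}$$

The defect also has an operational meaning. The uniform distributions on $\{xy,x'y'\}$ and on $\{xy',x'y\}$ have the same marginals on $A$ and on $B$. For the maximizing choice, their one-step predictions are $\varepsilon(P)$ apart. Any method that sees only factor marginals errs by at least $\varepsilon(P)/2$ on one of them.

## 3 Separability and influence

Let $P$ be a product CPD with $m\ge2$ parents and $k\ge3$ children. Define
$$\begin{aligned}
\delta_1&=\min_j I(\text{all parents but }j\to\text{all children}),\\
\delta_2&=\min_{i\ne i'}I(\text{all parents}\to\text{all children but }i,i'),\\
D&=I(\text{all parents}\to\text{all children}).
\end{aligned}$$
Then $\delta_1,\delta_2\le D\le1$. Freezing all parents except the best one changes each $P_x$ by at most $\delta_1$. Freezing the distributions of all children except the best two changes it by at most $\delta_2$.

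**Theorem 3.1:** *Every such product CPD with $D>0$ satisfies*
$$1-\alpha(P)\ \ge\ \varepsilon(P)\ \ge\ \frac{\delta_1\delta_2^2}{67500\,D}.$$
*In particular, $\min(\delta_1,\delta_2)\le41\,(1-\alpha(P))^{1/3}$.*

The idea is that correlation between two parents creates covariance between two children, unless the effects of the parents have opposite relative signs on those children. Two children can be opposite to each other, but three cannot be pairwise opposite. Two lemmas make this quantitative.

Fix a split $A,B$. Let $\mathcal S$ be the convex hull of all differences $P_{xy}-P_{x'y}$, and let $\mathcal T$ be the convex hull of all differences $P_{xy}-P_{xy'}$. Their elements have mass zero and norm at most $D$.

**Lemma 3.2:** *Let $f,g$ be tests on disjoint sets $S_1,S_2$ of children of a product CPD. For all $s\in\mathcal S$ and $t\in\mathcal T$,*
$$|s(f)t(g)+t(f)s(g)|\le10\,\varepsilon_A(S_1\cup S_2).$$

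**Proof:** Marginalize to $S_1\cup S_2$, and call its defect $\varepsilon$. By bilinearity we may assume that $s=P_{xy''}-P_{x'y''}$ and $t=P_{x''y}-P_{x''y'}$. Put
$$\mu=\tfrac12(P_{xy}+P_{x'y'}),\qquad r=P_{xy}-P_{x'y'},$$
$$\mu'=\tfrac12(P_{xy'}+P_{x'y}),\qquad r'=P_{xy'}-P_{x'y}.$$
By conditional independence, the covariance of $f$ and $g$ is $r(f)r(g)/4$ under $\mu$ and $r'(f)r'(g)/4$ under $\mu'$.

Along the segment from $\mu'$ to $\mu$, the covariance has derivative $(\mu-\mu')((f-a)(g-b))$, where $a,b\in[0,1]$ are the current means. The values of $(f-a)(g-b)$ lie in an interval of length 1, and $\|\mu-\mu'\|\le\varepsilon$. Hence
$$|r(f)r(g)-r'(f)r'(g)|\le4\varepsilon.$$
With $\bar s=(r+r')/2$ and $\bar t=(r-r')/2$, this reads
$$|\bar s(f)\bar t(g)+\bar t(f)\bar s(g)|\le2\varepsilon.$$

Now $\bar s$ is the average of $P_{xy}-P_{x'y}$ and $P_{xy'}-P_{x'y'}$, each of which differs from $s$ by an alternating sum. So $\|s-\bar s\|\le2\varepsilon$, and likewise $\|t-\bar t\|\le2\varepsilon$. Removing the bars changes each of the two products by at most $4\varepsilon$. ∎

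**Lemma 3.3:** *Let $S_1,S_2,S_3$ be disjoint sets of children of a product CPD, and let $\varepsilon=\max_{i\ne j}\varepsilon_A(S_i\cup S_j)$. Then*
$$I(A\to S_1)\,I(A\to S_2)\,I(B\to S_3)\le75\,D\varepsilon.$$
*The same holds with $A$ and $B$ exchanged.*

**Proof:** Call the three influences $\sigma_1,\sigma_2,\tau_3$. For $i=1,2$, choose $s^i\in\mathcal S$ whose marginal on $S_i$ has norm $\sigma_i$.

Some $s\in\mathcal S$ has norm at least $\sigma_i/3$ on $S_i$ for both $i=1,2$. Indeed, if neither $s^1$ nor $s^2$ does, then their average has norm at least $(\sigma_i-\sigma_i/3)/2$ on each $S_i$.

Choose tests $f_i$ on $S_i$ with $s(f_i)=\sigma_i/3$ for $i=1,2$, scaling down if necessary. Choose $t\in\mathcal T$ and a test $f_3$ on $S_3$ with $t(f_3)=\tau_3$. Write $s_i=s(f_i)$, $t_i=t(f_i)$ and $e_{ij}=s_it_j+s_jt_i$. Then
$$2s_1s_2t_3=s_1e_{23}+s_2e_{13}-s_3e_{12}.$$
The left side is $2\sigma_1\sigma_2\tau_3/9$. By Lemma 3.2, the right side is at most $(D/3+D/3+D)\cdot10\varepsilon$. ∎

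**Proof of Theorem 3.1:** Assume $\delta_1,\delta_2>0$.

We first split the parents so that each side has influence at least $\delta_1/3$ on the set of all children. If a single parent has that much influence, let it be $A$; the remaining parents have influence at least $\delta_1$. Otherwise let $A$ be a minimal set with influence at least $\delta_1/3$. Its influence is below $2\delta_1/3$, so its complement has influence at least $D-2\delta_1/3\ge\delta_1/3$.

Next, write $d(S)=I(\text{all parents}\to S)$. We find three disjoint sets with $d(S_i)\ge\delta_2/5$. If three single children qualify, use them. Otherwise the children that do not qualify form a set with $d\ge\delta_2$. Remove from it a minimal subset with $d\ge\delta_2/5$, and then a second such subset. Each has $d<2\delta_2/5$, so the remainder has $d>\delta_2/5$. In either case, enlarge the three sets to a partition of the children.

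Put $\sigma_i=I(A\to S_i)$, $\tau_i=I(B\to S_i)$ and $M_i=\max(\sigma_i,\tau_i)$. Subadditivity gives
$$M_i\ge\delta_2/10,\qquad\max_i\sigma_i\ge\delta_1/9,\qquad\max_i\tau_i\ge\delta_1/9.$$
If $\sigma_i\ge\tau_i$ for all $i$, apply Lemma 3.3 with the largest $\tau_i$ in third place. The case where $\tau_i\ge\sigma_i$ for all $i$ is symmetric. In the remaining case, $M_1M_2M_3$ is itself a product bounded by Lemma 3.3, and its largest factor is at least $\delta_1/9$. Every case gives $\delta_1\delta_2^2/900\le75D\varepsilon(P)$. Together with (1), this proves the theorem. ∎

## 4 Examples

**Example 4.1:** This example shows that Theorem 3.1 is tight throughout its range. Let $0<c\le a\le1/8$ and $0<\rho\le1$. Take two parents and three conditionally independent children, all with values $\pm1$. Give the children the means
$$m_1=a(x+\rho y),\qquad m_2=m_3=c(x-\rho y).$$
The product $m_1m_2=ac(1-\rho^2)$ is constant. So when $P_{xy}(z)=\frac18\prod_i(1+z_im_i)$ is expanded, the only non-additive term is $-\frac14\rho c^2xyz_2z_3$. This gives $\varepsilon(P)=2\rho c^2$.

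Let $R_{xy}(z)=(1-xyz_2z_3)/8$. Then $P-2\rho c^2R$ is additive. It is also nonnegative, since $P\ge27/512$ and $2\rho c^2R\le1/128$. With (1), we obtain $1-\alpha(P)=2\rho c^2$.

Monotonicity and subadditivity give
$$a\rho\le\delta_1\le3a\rho,\qquad c\le\delta_2\le2c,\qquad a\le D\le6a.$$
Hence $1-\alpha(P)\le12\,\delta_1\delta_2^2/D$. By varying $a,c,\rho$ we match every triple $0<\delta_1,\delta_2\le D\le1$ to within constant factors.

Taking $a=1/8$ and $\rho=8c$ gives $\min(\delta_1,\delta_2)\ge c$ and $1-\alpha(P)=16c^3$. Thus the cube root cannot be improved. ∎

**Example 4.2:** Small factors can be separable under strong influence. A variable that copies itself with probability $3/4$, and another variable otherwise, is persistent and separable.

For a factor of two variables, let $U,V$ take values $\pm1$, independently given the past, with means
$$(U^-+V^-+Y^-)/4\quad\text{and}\quad(U^-+V^--Y^-)/4.$$
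The superscript marks the previous time. The mean of $UV$ is $((U^-+V^-)^2-1)/16$, which does not involve $Y^-$. So the factor $UV$ is separable in terms of $U^-V^-$ and $Y^-$, although both of its variables depend on both. ∎

**Example 4.3:** Example 4.1 of [Pfeffer, 2006] describes a six-variable DBN with edges only between slices, and states that $\{UV,WX,YZ\}$ is self-sufficient. With truth values written as 0 and 1, its table for $X$ is
$$P(X=1\mid\cdot)=0.1+0.4\,(X^-\oplus W^-)+0.2\,Y^-+0.2\,Z^-.$$
The variable $W$ does not read $Y^-$ or $Z^-$. Let $r$ be the largest difference between two values of $P(W=1\mid\cdot)$.

Form an alternating sum by moving $Y^-Z^-$ from $00$ to $11$, and moving the other variables between two assignments that attain $r$. It vanishes on the marginals of $W$ and of $X$, and it equals $\pm0.4r$ at each joint value. By (1), the factor $WX$ has degree at most $1-0.4r$.

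So the factorization is not self-sufficient for any non-constant table for $W$, even if each variable's own table is separable. This does not dispute the monitoring errors measured in that example. ∎

## 5 Structure of separable factors

The constructions in Example 4.2 are essentially the only ones. Call a child *responsive* if its distribution depends on the parents.

**Theorem 5.1:** *A product CPD is separable if and only if one of the following holds.*

**Case 1:** *It depends on at most one parent.*

**Case 2:** *Exactly one child is responsive, and that child's CPD is separable.*

**Case 3:** *Exactly two children are responsive, they depend on just two parents $X$ and $Y$, and their distributions are*
$$p_0+(\varphi(x)+\psi(y))\,a\quad\text{and}\quad q_0+(\varphi(x)-\psi(y))\,b$$
*for fixed vectors $p_0,q_0,a,b$ and real functions $\varphi,\psi$.*

**Proof:** Each case is additive. In Case 3 this follows from $(\varphi+\psi)(\varphi-\psi)=\varphi^2-\psi^2$.

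Conversely, let $P$ be separable and in neither Case 1 nor Case 2. By Theorem 3.1, exactly two children are responsive. Their CPDs are additive, so they can be written as $p_0+\sum_jp_j(x_j)$ and $q_0+\sum_jq_j(x_j)$, where all $p_j,q_j$ vanish at a fixed base assignment.

Form a graph with one vertex for each $(j,x_j)$ whose label $(p_j(x_j),q_j(x_j))$ is nonzero. Join vertices that belong to different parents. The graph is connected, because at least two parents occur. For adjacent labels $(p,q)$ and $(p',q')$, the vanishing of an alternating sum gives
$$p\otimes q'+p'\otimes q=0.$$

If $q=0$, then $p\ne0$ and so $q'=0$. By connectivity the second child would not be responsive. Thus no $q$ vanishes, and similarly no $p$ vanishes. The equation now forces $p'=\theta p$ and $q'=-\theta q$ for some $\theta\ne0$.

Let $(a,b)$ be one label. Every label is a nonzero multiple of $(a,b)$ or of $(a,-b)$, and the two kinds alternate along edges. The graph therefore has no triangle. So exactly two parents occur, one with each kind of label, which is Case 3. ∎

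The same rigidity solves the problem of automatic factorization in the exact case.

**Theorem 5.2:** *A DBN without intra-slice edges has a self-sufficient factorization that refines every other self-sufficient factorization into disjoint factors. Given the variables' CPDs as rational tables, it can be computed in polynomial time.*

**Proof:** Say that two previous-slice variables *interact in* $S$ if some alternating sum of $P^S$, with only these two varying, is nonzero. An alternating sum across a split telescopes into sums of this kind. So $P^S$ is separable for a factorization exactly when each pair interacting in $S$ lies within one factor.

We claim that a pair interacting in $S$ also interacts in a subset of size at most two. Fix the other previous-slice variables at values that witness the interaction, and suppose that all such subsets have defect zero. Then at least three children are responsive, and each of the two variables influences some child. We can therefore choose three distinct children, two influenced by one of the variables and the third by the other. This contradicts Lemma 3.3 with $\varepsilon=0$.

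Now start from singleton factors. Whenever a set $S$ of one or two variables lies in a current factor, and a pair interacting in $S$ lies in two different factors, merge those two factors.

By induction, the current factorization refines every self-sufficient one, because marginals of separable CPDs are separable. When no merge is possible, the claim shows that it is self-sufficient. There are fewer merges than variables, and each test uses only the product of two tables. ∎

## 6 Why large factors are far from separable

In this section all variables are binary. Every node of the two-slice network has at most $\Delta$ parents and at most $\Delta$ children. We consider a factor $F$ that is *closed*, meaning that it contains all intra-slice parents of its variables. This is automatic when there are no intra-slice edges.

Let $w_{uv}$ be the largest change in the probability of $v=1$ caused by flipping $u^-$ while the other parents of $v$ stay fixed. The *cut* of $F$ is
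$$w(F)=\sum_{u\notin F,\ v\in F}w_{uv}.$$
Let $\alpha(F)$ be the degree of separability of the CPD of $F$. Our bounds hold however the remaining variables are divided into factors.

For $v\in F$, let $b_v$ be the largest change in the probability of $v=1$ when all previous-slice variables outside $F$ may vary. Then
$$w(F)/\Delta\le\sum_{v\in F}b_v\le w(F).\tag{2}$$

Weak coupling alone gives a decomposition, in the manner of Proposition 3.5 of [Pfeffer, 2006].

**Proposition 6.1:** *We have $\alpha(F)\ge\prod_{v\in F}(1-b_v)\ge1-w(F)$. If every $b_v\le1-\theta$ for some $\theta>0$, then $\alpha(F)\ge e^{-w(F)/\theta}$.*

**Proof:** Minimize each entry of the table of $v$ over the outside variables. Each row retains mass at least $1-b_v$. So the table dominates $1-b_v$ times a CPD that ignores those variables. Multiplying over $v\in F$ gives a decomposition whose separable part reads only $F^-$. For the last statement, use $1-b\ge e^{-b/(1-b)}$ and (2). ∎

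We will show that other decompositions gain at most a constant factor in the exponent. The tool is weak duality for the program in Section 5 of [Pfeffer, 2006].

**Lemma 6.2:** *Let $S\subseteq F$. For each value $z$ of $S$, let $\pi_z$ be a distribution over the previous slice. Suppose all the $\pi_z$ have the same marginal on $F^-$, and the same marginal on its complement. Then*
$$\alpha(F)\le\sum_z E_{x\sim\pi_z}P^S_x(z).$$

**Proof:** An $\alpha$-separable decomposition gives $P^S_x(z)\ge\alpha Q_x(z)$. Here $\sum_zQ_x(z)=1$, and $Q$ is additive across $F^-$ and its complement. The expectation of $Q_x(z)$ is unchanged if $\pi_z$ is replaced by one fixed member of the family. These expectations therefore sum to 1. ∎

### 6.1 Networks without intra-slice edges

Following [Pfeffer, 2006], a variable is *$\kappa$-persistent* if it keeps its value with probability at least $\kappa$, whatever the values of its other parents.

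**Theorem 6.3:** *Suppose the network is binary, has degree at most $\Delta$, and has no intra-slice edges.*

*(a) If $|F|\ge2$ and every variable of $F$ is $\kappa$-persistent with $\kappa>1/2$, then*
$$e^{-2w(F)}\le\alpha(F)\le\exp\left(-\frac{(2\kappa-1)\,w(F)}{60\,\Delta^3}\right).$$

*(b) If $|F|\ge3$ and $w_{vv}\ge\lambda$ for every $v\in F$, then*
$$\alpha(F)\le\exp\left(-\frac{\lambda^2\,w(F)}{1125\,\Delta^3}\right).$$

By Example 4.2, neither condition on $|F|$ can be weakened.

**Proof:** In (a) we have $b_v\le1/2$, so Proposition 6.1 gives the lower bound.

For the upper bounds, take $A=F^-$. Put $h=2$ and $c=(2\kappa-1)/10$ in (a), and put $h=3$ and $c=\lambda^2/75$ in (b). We claim that
$$\varepsilon_A(S)\ge c\,b_v\quad\text{whenever }v\in S\subseteq F\text{ and }|S|=h.\tag{3}$$

In (b) this is Lemma 3.3. In (a), let $S=\{v,v'\}$, and let $f,g$ be the indicators of $v=1$ and $v'=1$. Choose $t\in\mathcal T$ with $t(f)=b_v$. If $t(g)\ge0$, let $s\in\mathcal S$ be the difference between setting the previous values of $(v,v')$ to $(1,1)$ and to $(0,0)$. Otherwise use $(0,1)$ and $(1,0)$. Persistence gives $s(g)\ge2\kappa-1$ and $s(f)t(g)\ge0$. Lemma 3.2 now yields (3).

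Partition $F$ into groups with sizes between $h$ and $2h-1$. From each group take an $h$-subset that contains a variable with the largest $b_v$ in the group. By (2) and (3), the defects of these subsets sum to at least $c\,w(F)/((2h-1)\Delta)$.

Each subset shares a parent with fewer than $h\Delta^2$ others. Greedy coloring therefore gives a family $\mathcal C$ of these subsets with pairwise disjoint parent sets and
$$\sum_{S\in\mathcal C}\varepsilon_A(S)\ge\frac{c\,w(F)}{h(2h-1)\Delta^3}.$$

For each $S\in\mathcal C$, take the two distributions on its parents described after (1), whose predictions for $S$ are $\varepsilon_A(S)$ apart. Given $z=(z_S)_{S\in\mathcal C}$, choose for each $S$ the one that makes $z_S$ less likely. Let $\pi_z$ be the product of these choices, with all other variables fixed. Its marginals on $F^-$ and on the complement do not depend on $z$.

The pointwise minimum of two distributions at distance $\varepsilon$ has mass $1-\varepsilon$. Hence Lemma 6.2 gives
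$$\alpha(F)\le\prod_{S\in\mathcal C}(1-\varepsilon_A(S))\le\exp\Big(-\sum_{S\in\mathcal C}\varepsilon_A(S)\Big).\qquad∎$$

In a persistent network as in (a), consider any factorization without singletons. Its scores $\sum_F-\ln\alpha(F)$ and $\sum_Fw(F)$ agree up to constants depending only on $\kappa$ and $\Delta$. So within any family of such factorizations, one of minimum cut is also within a constant factor of the best separability score.

### 6.2 Networks with intra-slice edges

Intra-slice edges offer a way around Theorem 3.1. A selector variable, drawn within the slice, can tell all the other variables of a factor which parent to read. But it must either have many children or be relayed reliably. With bounded degree and noisy tables, the cut law returns.

**Theorem 6.4:** *Suppose the network is binary and has degree at most $\Delta$. Let $F$ be closed. Suppose that every $v\in F$ has $w_{vv}\ge\lambda>0$ and all table entries at least $p>0$. Put*
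$$L=\Delta^2(\Delta+1)^2,\qquad q=(p^{\Delta+1}/2)^{2\Delta(\Delta+1)}.$$
*If $|F|\ge2L$, then*
$$\exp\left(-\frac{w(F)}{2p}\right)\le\alpha(F)\le\exp\left(-\frac{q\lambda\,w(F)}{4L\Delta^2}\right).$$

The proof pairs outside variables with inside variables that act on distant parts of $F$. Their effects multiply, and each pair costs a fraction of the additive part.

**Proof:** The lower bound is Proposition 6.1 with $\theta=2p$. The upper bound takes four steps.

*Step 1: choosing pairs.* A *source* is a previous-slice node with a child in $F$. Its weight is $\omega_u=\max_{v\in F}w_{uv}$. Every node of $F^-$ is a source of weight at least $\lambda$. There are at most $\Delta|F|$ outside sources, and their weights sum to at least $w(F)/\Delta$.

Let $K_u$ consist of the children of $u$ in $F$ and all their parents in either slice. It contains $u$ and has at most $\Delta(\Delta+1)$ nodes. Each node lies in at most $\Delta(\Delta+1)$ of these sets. So each $K_u$ meets at most $L$ of them, counting itself.

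Call a source *available* if its set is disjoint from the sets of all sources already chosen. For $g=1,\dots,\lfloor|F|/(2L)\rfloor$, choose the heaviest available outside source $u_g$, stopping if there is none. Then choose an available $u'_g\in F^-$. This is possible because $(2g-1)L<|F|$.

Rank the outside sources by decreasing weight. At most $2(g-1)L$ are unavailable when $u_g$ is chosen. So $2L\omega_{u_g}$ is at least the total weight in ranks $2(g-1)L+1$ through $2gL$. These ranges cover either all outside sources or at least the heaviest $|F|/2$. In both cases they cover at least a fraction $1/(2\Delta)$ of the weight. Hence
$$\sum_g\omega_{u_g}\ge\frac{w(F)}{4L\Delta^2}.\tag{4}$$

*Step 2: factoring the CPD.* For each chosen source $u$, take a child and an assignment of that child's other parents that attain $\omega_u$. Fix those parents that lie in the previous slice accordingly. The sets $K_u$ are disjoint, so these choices are consistent and fix no chosen source. Fix all other unchosen previous-slice variables arbitrarily, and encode the values of the chosen sources as $\xi_u=\pm1$.

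For a value $z$ of $F$, let $\ell_u^\pm(z)$ be the product of the table entries of the children of $u$ in $F$ when $\xi_u=\pm1$. Put
$$\beta_u=\frac{\ell_u^+-\ell_u^-}{\ell_u^++\ell_u^-}.$$
This function depends only on the coordinates of $z$ in $K_u$. No variable of $F$ has two chosen parents, so
$$P(z\mid\xi)=\bar P(z)\prod_u(1+\xi_u\beta_u(z)),\tag{5}$$
where $\bar P$ is the distribution of $z$ under uniform $\xi$.

We claim that $\theta=\max_z|\beta_u(z)|$ is at least $\omega_u$. By (5), flipping $\xi_u$ changes the probability of any event by a factor of at most $r=(1+\theta)/(1-\theta)$. It therefore changes the odds of a child, conditional on its intra-slice parents, by a factor of at most $r^2$.

Let $a>a'$ be the two table entries with $a-a'=\omega_u$. Put $s=\sqrt{a(1-a')}$ and $t=\sqrt{a'(1-a)}$. Then $s/t\le r$, and $s+t\le1$ by the Cauchy–Schwarz inequality. The claim follows from
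$$\omega_u=s^2-t^2\le\frac{s-t}{s+t}\le\frac{r-1}{r+1}=\theta.$$

*Step 3: applying duality.* Given $z$, draw the $\xi_{u'_g}$ independently and uniformly. Set $\xi_{u_g}=-\xi_{u'_g}$ if $\beta_{u_g}(z)\beta_{u'_g}(z)\ge0$, and set $\xi_{u_g}=\xi_{u'_g}$ otherwise. For every $z$, the chosen inside sources are jointly uniform, and so are the chosen outside sources. Lemma 6.2 and (5) give
$$\alpha(F)\le E_{\bar P}\prod_g\left(1-|\beta_{u_g}\beta_{u'_g}|\right).\tag{6}$$

*Step 4: bounding the product.* Let $N_g$ be the set of current-slice nodes in $K_{u_g}\cup K_{u'_g}$. These sets are disjoint, and each has at most $2\Delta(\Delta+1)$ nodes.

Flipping one coordinate of $z$ changes at most $\Delta+1$ table entries, so it multiplies $\bar P(z)$ by at least $p^{\Delta+1}$. Given all coordinates outside $N_g$, each assignment to $N_g$ therefore has probability at least $q$.

Since $K_{u_g}$ and $K_{u'_g}$ are disjoint, Step 2 shows that one such assignment has $|\beta_{u_g}\beta_{u'_g}|\ge\lambda\omega_{u_g}$. So the $g$-th factor in (6) has conditional expectation at most $1-q\lambda\omega_{u_g}$. The other factors do not depend on $N_g$. Removing the factors one at a time gives
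$$\alpha(F)\le\prod_g(1-q\lambda\omega_{u_g}),$$
and (4) completes the proof. ∎

## 7 Conclusion

A factor with one or two variables can be separable while other factors influence it strongly. Without intra-slice edges, this freedom ends at three responsive variables, and Theorem 3.1 gives the cost of going further up to a constant. In the sparse networks of Section 6, the degree of separability is determined by the weighted cut, up to a constant in the exponent.

These results concern the degree of separability and worst-case one-step prediction of a whole factor. They do not imply that BK has large long-run error on individual variables. We have not optimized the constants, and the one in Theorem 6.4 is very small. Two settings remain open: overlapping factors, where conditional separability applies, and intra-slice edges that cross between factors.
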